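\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\again}[2]{\medskip\noindent{\bf Theorem \ref{#1}} {\it #2}\medskip}

\begin{document}

\title{\bf Lower Bounds for Optimization over Degree Sequences\\ of Unbalanced Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deza and Onn gave a dynamic program of size $O(n^{r+1})$ that minimizes a sum of functions of the vertex degrees over the subgraphs of an $n$-vertex bipartite graph with one side of fixed size $r$. We study how far this exponent can be lowered. For every $r\geq2$, a dynamic program using only minimum and addition, that is, a $(\min,+)$ circuit, needs $\Omega(n^{r+1})$ operations, already on the complete bipartite graph. For suitable bipartite graphs, every extended formulation of the associated polytope needs $n^{(1-o(1))r}$ inequalities, where $o(1)$ refers to growing $r$. Both bounds are unconditional. For unrestricted algorithms we give a reduction: time $O(n^{(1-\delta)r})$ for infinitely many $r$ would solve Max-$k$-SAT on $N$ variables in time $O(2^{(1-\delta')N})$ for every $k$, with $\delta'>0$ independent of $k$. In contrast, if the functions on the large side are bounded by a constant, as in the general factor problem, the exponent drops to $\lceil(r+1)/2\rceil$, up to logarithmic factors.
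\end{abstract}

\section{Introduction}

Write $d_i(G)$ for the degree of vertex $i$ in a simple graph $G$ on $[n]:=\{1,\dots,n\}$. The subject of this article is the following problem, studied by Deza and Onn \cite{DO}.

\medskip\noindent{\bf Optimization over Degree Sequences.}
The input is a graph $H$ on $[n]$ and, for each vertex $i$, a table $f_i:\{0,\dots,d_i(H)\}\to\Z$. Minimize $f(G):=\sum_i f_i(d_i(G))$ over the spanning subgraphs $G\subseteq H$.

\medskip
With values in $\{0,1\}$, deciding whether the minimum is zero is the \emph{general factor problem} \cite{Cor}. Optimization takes polynomial time if all functions are convex \cite{DO}, if all are concave \cite{OnnC}, or if $H$ has bounded treewidth \cite{OnnT}. Onn recently showed that it is NP-hard on complete and on complete bipartite graphs \cite{OnnL}.

We consider bipartite graphs $H\subseteq K_{r,n-r}$ with sides $I:=[r]$ and $J:=[n]\setminus I$, where $r$ is fixed. Deza and Onn \cite[Theorem 1.3]{DO} solve this case by a shortest path computation in an acyclic digraph with $O(n^{r+1})$ nodes and arcs. They extend the method to arbitrary graphs in which $f_{r+1},\dots,f_n$ are all nondecreasing or all nonincreasing \cite[Theorem 1.4]{DO}.

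The closest earlier lower bound is due to Gutin, Kim, Soleimanfallah, Szeider and Yeo \cite{GKSSY}, who proved that the general factor problem is W[1]-hard in $r$. Their reduction encodes a $k$-clique with $r=\binom k2+3k$, so it transfers an exponent of order $\sqrt r$ at most. Marx, Sankar and Schepper \cite{MSS} gave tight bounds for fixed degree lists in terms of treewidth, assuming the strong exponential time hypothesis. That hypothesis and its weaker form were refuted in 2026, see \cite{MIT}, and none of our statements uses either of them.

\medskip
Our first result determines the exact cost of pure dynamic programming, in its standard model \cite{JS,Juk}. A \emph{$(\min,+)$ circuit} for a given graph $H$ is an acyclic digraph whose sources hold input values $f_i(t)$ or real constants, and whose other nodes take the minimum or the sum of two earlier nodes. One designated node must output the optimal value for all input functions. The algorithm of \cite{DO} for $H\subseteq K_{r,n-r}$ is such a circuit, of size $O(n^{r+1})$. We show that it is optimal up to a constant factor.

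\begin{theorem}\label{circuits}
For every fixed $r\geq2$, every $(\min,+)$ circuit for $H=K_{r,n-r}$ has $\Omega(n^{r+1})$ addition nodes. This holds even if the circuit need only be correct when $f_{r+1},\dots,f_n$ are all nondecreasing, or only when they are all nonincreasing.
\end{theorem}

Next we turn to linear programming. Let $\chi(G)$ be the $0/1$ vector with a coordinate $(i,t)$ for each input value $f_i(t)$, equal to $1$ exactly when $d_i(G)=t$. Then $f(G)=\langle f,\chi(G)\rangle$, so the problem is linear optimization over
$$\mathcal P(H)\ :=\ \operatorname{conv}\{\chi(G):G\subseteq H\}.$$
An \emph{extended formulation} of $\mathcal P(H)$ is a system of linear equations and inequalities whose solution set has $\mathcal P(H)$ as a linear image. Unit flows in the digraph of \cite{DO} give one with $O(n^{r+1})$ inequalities. Its exponent is asymptotically optimal.

\begin{theorem}\label{lp}
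For every $\varepsilon>0$, every sufficiently large fixed $r$, and all sufficiently large $n$, there is a graph $H\subseteq K_{r,n-r}$ such that every extended formulation of $\mathcal P(H)$ has at least $n^{(1-\varepsilon)r}$ inequalities.
\end{theorem}

For unrestricted algorithms we prove a reduction that loses only a factor $1+o(1)$ in the exponent. Call an instance \emph{special} if one function is convex, all others are concave, $f_{r+1},\dots,f_n$ are nondecreasing, and all values are at most $n^5$ in absolute value.

\begin{theorem}\label{algorithms}
Let $0<\delta'<\delta<1$. Suppose that for infinitely many $r$ the optimal value of special instances with $H\subseteq K_{r,n-r}$ can be computed in time $O(n^{(1-\delta)r})$. Then for every $k\geq2$:
\begin{enumerate}
\item Max-$k$-SAT with $N$ variables and distinct clauses is solvable in time $O(2^{(1-\delta')N})$;
\item for infinitely many $v$, a $v$-clique in a $k$-uniform hypergraph on $\Delta$ vertices can be detected in time $O(\Delta^{(1-\delta')v})$.
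\end{enumerate}
\end{theorem}

Recent algorithms beat exhaustive search for both problems \cite{ALPPW,Fis}, with a saving that depends on $k$. To our knowledge no saving independent of $k$ is known. The convex function cannot be dropped from this reduction in any useful way, since the all-concave case is polynomial \cite{OnnC}.

Finally, a substantial improvement is possible if the values on the large side are bounded. This covers the general factor problem.

\begin{theorem}\label{bounded}
For fixed $r$ and $W$, instances with $H\subseteq K_{r,n-r}$ and $|f_j(t)|\leq W$ for all $j\in J$ and all $t$ can be solved with $n^{\lceil(r+1)/2\rceil}(\log n)^{O(1)}$ arithmetic operations and comparisons.
\end{theorem}

The graphs behind Theorems \ref{lp} and \ref{algorithms} are not complete bipartite, and we do not know whether these theorems hold for $K_{r,n-r}$. We also do not know whether the exponent in Theorem \ref{bounded} is the best possible.

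\medskip
Section \ref{s:dp} treats dynamic programs and proves Theorem \ref{circuits}. Section \ref{s:enc} gives an encoding of constraint problems by degree sequences. From it we derive Theorem \ref{lp} in Section \ref{s:lp} and Theorem \ref{algorithms} in Section \ref{s:alg}. Section \ref{s:bd} proves Theorem \ref{bounded}. Implied constants may depend on $r$ and on the other fixed parameters.

\section{Dynamic programs}\label{s:dp}

We first restrict the circuit to a face of $\mathcal P(H)$, following the lower envelope method of Jerrum and Snir \cite{JS}. The weights that define the face are those used by Onn \cite{OnnL}. We then show that an addition which adjoins $b$ vertices of $J$ to a large partial solution serves only an $O(n^{-r}/b)$ fraction of suitably random solutions, while each solution must adjoin $\Omega(n)$ vertices in this way.

\again{circuits}{For every fixed $r\geq2$, every $(\min,+)$ circuit for $H=K_{r,n-r}$ has $\Omega(n^{r+1})$ addition nodes. This holds even if the circuit need only be correct when $f_{r+1},\dots,f_n$ are all nondecreasing, or only when they are all nonincreasing.}

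\begin{proof}
Let $s:=n-r\geq4$. Let $\mathcal C$ be the real cone of inputs with the required monotonicity, so the circuit is correct on the integer points of $\mathcal C$. Replacing all constants by $0$ changes the output by an amount bounded independently of $f$. The new output and the optimal value are both positively homogeneous in $f$. By scaling, they agree on all rational points of $\mathcal C$. So assume that all constants are $0$.

Associate with each node $g$ a finite set $A(g)$ of nonnegative integer vectors. A source $f_i(t)$ gets the unit vector $e_{i,t}$ and a constant gets the zero vector. A minimum node gets the union of the sets of its inputs, and an addition node gets their Minkowski sum. Then $g$ computes $\min\{\langle f,a\rangle:a\in A(g)\}$.

\medskip\noindent\emph{Restriction to a face.}
Let $\Lambda:=r+1$ in the nondecreasing case and $\Lambda:=0$ in the nonincreasing case. Put
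$$w_i(t):=(i-\Lambda)t\quad(i\in I),\qquad w_j(t):=\Lambda t-\binom{t+1}2\quad(j\in J).$$
Each $w_j$ is strictly monotone in the required direction, so $w$ is an interior point of $\mathcal C$. With $N_G(j)$ denoting the neighborhood of $j$ in $G$, we have
$$w(G)\ =\ \sum_{j\in J}\Bigl(\sum_{i\in N_G(j)}i-\binom{d_j(G)+1}2\Bigr)\ \geq\ 0,$$
with equality exactly when every $N_G(j)$ is an initial segment of $I$. So the minimizers correspond to the vectors $\tau\in\{0,\dots,r\}^J$. The one corresponding to $\tau$ has degrees $d_j=\tau_j$ and $d_i=|\{j:\tau_j\geq i\}|$. Let $\chi^\tau$ be its $0/1$ vector, and let $F$ be the set of all $\chi^\tau$.

Let $F'$ be the set of $w$-minimal vectors in the set of the output node. For any rational $f$, evaluate the circuit at $w+\epsilon f$ with small rational $\epsilon>0$. This gives $\min_{F'}\langle f,\cdot\rangle=\min_F\langle f,\cdot\rangle$. Hence $F$ and $F'$ have the same convex hull. Since $F$ consists of $0/1$ vectors and $F'$ is integral, $F'=F$.

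At each minimum node whose two inputs have different values at $w$, delete the arc from the input with the larger value. By induction, this replaces every $A(g)$ by its subset of $w$-minimal vectors. Then delete the nodes that have no path to the output. From now on $A(g)$ refers to this smaller circuit, whose output set is $F$.

\medskip\noindent\emph{What a node determines.}
For each node $g$ there is a nonnegative integer vector $a_g$ with $a_g+A(g)\subseteq F$. To obtain it, follow a path to the output and pick any vector of the other input at each addition. Every vector of $F$ assigns exactly one degree to each vertex. Hence all vectors of $A(g)$ assign one degree to each vertex of the same set $V_g$, namely the vertices left unassigned by $a_g$, and are zero elsewhere.

Define a linear map $\beta$ into $\R^r$, with unit vectors ${\bf 1}_1,\dots,{\bf 1}_r$, by
$$\beta(e_{j,t}):={\bf 1}_1+\dots+{\bf 1}_t\quad(j\in J),\qquad \beta(e_{i,t}):=-t\,{\bf 1}_i\quad(i\in I).$$
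It vanishes on $F$, so it is constant on each $A(g)$.

Let $|g|:=|V_g\cap J|$. If $g$ is an addition node, name its inputs $g',g''$ so that $|g'|\geq|g''|$, and put $b_g:=|g''|$. The three \emph{parts} $V_{g'}$, $V_{g''}$ and $[n]\setminus V_g$ partition $[n]$. Say that $\tau$ \emph{fits} $g$ if the restrictions of $\chi^\tau$ to $V_{g'}$ and $V_{g''}$ lie in $A(g')$ and $A(g'')$. In that case the value of $\beta$ on the restriction to each of the three parts depends only on $g$. In particular:
\begin{equation}\label{fixed}
\begin{gathered}
\text{if a part $Y$ does not contain $i\in I$, then $|\{j\in Y\cap J:\tau_j\geq i\}|$}\\
\text{is the same for all $\tau$ that fit $g$.}
\end{gathered}
\end{equation}

Call an addition node \emph{central} if $s/4<|g|\leq3s/4$. We claim that for every $\tau$,
\begin{equation}\label{walk}
\sum\{b_g:\ g\text{ is central and }\tau\text{ fits }g\}\ \geq\ s/8.
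\end{equation}
Walk back from the output, keeping the restriction of $\chi^\tau$ to $V_g$ inside $A(g)$. At a minimum node, move to an input whose set contains this restriction. At an addition node, $\tau$ fits $g$, and we move to $g'$. The number $|g|$ starts at $s$ and ends at $1$ or less. It changes only at additions, where it drops by $b_g\leq|g|/2$. So the first value that is at most $3s/4$ exceeds $3s/8$. From there, central nodes bring it down to $s/4$ or less. This proves \eqref{walk}.

\medskip\noindent\emph{A random solution.}
Choose independently a uniform \emph{type} $\gamma_j\in[r]$ for each $j\in J$, and a uniform $\theta_i\in[1/3,2/3]$ for each $i\in I$. Given these, independently set $\tau_j:=\gamma_j$ with probability $\theta_{\gamma_j}$, and $\tau_j:=\gamma_j-1$ otherwise. We claim that every central $g$ with $b_g\geq1$ satisfies
\begin{equation}\label{rare}
\Pr[\tau\text{ fits }g]\ =\ O(s^{-r}/b_g).
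\end{equation}

The parts $V_{g'}$ and $[n]\setminus V_g$ contain at least $s/8$ and $s/4$ vertices of $J$, respectively. Since $b_g\leq3s/8$, all three parts contain at least $2b_g/3$ vertices of $J$. Each $i\in I$ is missed by two parts. Name them $Y_i$ and $Y_i'$ so that $|Y_i\cap J|\geq s/8$. Let $\mu_i$ and $\mu_i'$ be the numbers of vertices of type $i$ in $Y_i\cap J$ and $Y_i'\cap J$.

Condition on the types. For any part $Y$,
$$|\{j\in Y\cap J:\tau_j\geq i\}|\ =\ |\{j\in Y\cap J:\gamma_j>i\}|+|\{j\in Y\cap J:\gamma_j=\tau_j=i\}|.$$
So \eqref{fixed} prescribes, for each $i$, the values of two variables which, given $\theta_i$, are independent binomials with parameters $(\mu_i,\theta_i)$ and $(\mu_i',\theta_i)$. These $r$ conditions are mutually independent, because condition $i$ involves only $\theta_i$ and the vertices of type $i$.

For $\theta\in[1/3,2/3]$, a binomial with parameters $(\mu,\theta)$ takes each value with probability $O(1/\sqrt{\mu+1})$. Also, $\int_0^1\binom\mu h\theta^h(1-\theta)^{\mu-h}d\theta=1/(\mu+1)$ for $0\leq h\leq\mu$. Apply the first fact to $Y_i'$ and the second to $Y_i$. We obtain
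$$\Pr[\tau\text{ fits }g\mid\gamma]\ \leq\ \prod_{i=1}^r\frac{O(1)}{(\mu_i+1)\sqrt{\mu_i'+1}}.$$
By Hoeffding's inequality, all $\mu_i$ are at least $s/(16r)$, except with probability $e^{-\Omega(s)}$. When they are, since $r\geq2$, the product is at most
$$\frac{O(s^{-r})}{\sqrt{(\mu_1'+1)(\mu_2'+1)}}\ \leq\ O(s^{-r})\Bigl(\frac1{\mu_1'+1}+\frac1{\mu_2'+1}\Bigr).$$
Each $\mu_i'$ is binomial with parameters $(y,1/r)$ for some $y\geq2b_g/3$. Hence the expectation of $1/(\mu_i'+1)$ is at most $r/(y+1)=O(1/b_g)$. As $b_g\leq s$, the term $e^{-\Omega(s)}$ is absorbed, and \eqref{rare} follows.

Now take expectations in \eqref{walk}. By \eqref{rare}, each central node contributes $O(s^{-r})$ to a total of at least $s/8$. So there are $\Omega(s^{r+1})$ central nodes.
\end{proof}

\section{Encoding constraints by degrees}\label{s:enc}

We first show that the degrees on $I$ can be made to pay an arbitrary function of every subset sum of an integer vector. Vertices that must take all of their edges or none appear in \cite{GKSSY}, and the use of increasing marginal costs follows the treatment of convex functions in \cite{DO}. The step that ties the subset sums together is Bessel's inequality.

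For $p\in\Z^m$ and $S\subseteq[m]$ write $p(S):=\sum_{i\in S}p_i$. Given a positive integer $U$, call $p$ \emph{admissible} if $p([m])=0$ and $|p(S)|\leq U$ for all $S$.

\begin{lemma}\label{subsets}
Fix $1\leq m<r$. For each $U$ there are a graph $H\subseteq K_{r,n-r}$ with $n=r+2U(2^m-1)$, and subgraphs $G_p$ indexed by the admissible vectors, with the following property. Given $W\geq1$ and functions $\varphi_S:\{-U,\dots,U\}\to\{-W,\dots,W\}$ for $\emptyset\neq S\subseteq[m]$, put $\varphi(p):=\sum_S\varphi_S(p(S))$. With $O(U)$ arithmetic operations one can compute functions $f_1,\dots,f_n$ and an integer $\kappa$ such that
$$f(G_p)=\kappa+\varphi(p)\ \text{ for all admissible }p,\qquad \min_{G\subseteq H}f(G)=\kappa+\min_p\varphi(p).$$
The function $f_r$ is convex, all others are concave, $f_{r+1},\dots,f_n$ are nondecreasing, and all values are $O(WU^4)$ in absolute value.
\end{lemma}

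\begin{proof}
For each nonempty $S\subseteq[m]$, put into $J$ the $2U$ vertices $(S,h)$ with $-U<h\leq U$, each adjacent to $S\cup\{r\}$. The vertices $m+1,\dots,r-1$ are isolated and get the zero function. Call $(S,h)$ \emph{full} in a subgraph if all of its edges are present. In $G_p$, the vertex $(S,h)$ is full if $h\leq p(S)$ and has no edges otherwise.

Let $M:=2^{m+1}W$ and $g_S(z):=2^mMz^2+\varphi_S(z)$. The second differences of $g_S$ are at least $2^{m+1}M-4W>0$. So $c_{S,h}:=g_S(h)-g_S(h-1)$ increases with $h$. Define
\begin{align*}
f_{S,h}(t)&:=Kt(|S|+1-t)+c_{S,h}\cdot[\,t=|S|+1\,],\\
f_i(t)&:=-4M\,(t-2^{m-1}U)^2\qquad(i\in[m]),\\
f_r(t)&:=K\,(t-(2^m-1)U)^2,
\end{align*}
where the bracket is the indicator of the stated condition, and
$$K\ :=\ 1+2\sum_{S,h}|c_{S,h}|+2\sum_{i\in[m]}\max_t|f_i(t)|\ =\ O(WU^2).$$
Put $\kappa:=-\sum_Sg_S(-U)$.

In $f(G)$, the terms with the factor $K$ add up to a nonnegative multiple of $K$. The other terms add up to less than $K/2$ in absolute value. The former vanish for $G_0$, so they vanish for every optimal subgraph.

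Consider any $G$ for which they vanish. Every vertex of $J$ is then full or has no edges. Let $U+z_S$ be the number of full vertices $(S,h)$, and put $z_\emptyset:=0$. The term $f_r$ forces $\sum_Sz_S=0$. For $i\in[m]$ we have $d_i(G)=2^{m-1}U+a_i$, where $a_i:=\sum_{S\ni i}z_S$. The full vertices of the class $S$ cost at least $g_S(z_S)-g_S(-U)$, with equality if they are those with $h\leq z_S$. Therefore
\begin{equation}\label{cost}
f(G)\ \geq\ \kappa+M\,Q(z)+\sum_{S\neq\emptyset}\varphi_S(z_S),\qquad Q(z):=2^m\sum_Sz_S^2-4\sum_{i=1}^ma_i^2 .
\end{equation}

View $z$ as a function on all subsets of $[m]$. Let $\sigma_i(S):=1$ if $i\in S$ and $\sigma_i(S):=-1$ otherwise. The $\sigma_i$ are orthogonal with squared norm $2^m$, and $\langle z,\sigma_i\rangle=2a_i$. By Bessel's inequality $Q(z)\geq0$, with equality exactly when $z=\frac12\sum_ip_i\sigma_i$ for some $p\in\R^m$. This means $z_S=p(S)-\frac12p([m])$ for all $S$. Since $z_\emptyset=0$, equality gives $p([m])=0$ and $z_S=p(S)$. Then $p_i=z_{\{i\}}$ is an integer, and $p$ is admissible.

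Conversely, for admissible $p$ the graph $G_p$ has $z_S=p(S)$, so $\sum_Sz_S=0$ and $Q(z)=0$. It attains equality in \eqref{cost}, which gives $f(G_p)=\kappa+\varphi(p)$.

If $Q(z)\neq0$, then $Q(z)\geq1$, and \eqref{cost} gives
$$f(G)\ \geq\ \kappa+M-(2^m-1)W\ >\ \kappa+(2^m-1)W\ \geq\ f(G_0).$$
So an optimal subgraph has $Q(z)=0$, and \eqref{cost} yields the formula for the minimum.

The function $f_{S,h}$ is concave because $|c_{S,h}|<K$, and its increments are at least $-(m+1)K$. Add $(m+1)Kt$ to every function on $J$, and subtract it from every function on $I$. As $H$ is bipartite, $f(G)$ is unchanged. So are convexity and concavity, and the functions on $J$ become nondecreasing. All values are $O(KU^2)=O(WU^4)$.
\end{proof}

A \emph{$k$-ary cost} on $v$ variables with domain size $\Delta$ is a function
$$c(\xi)\ =\ \sum_{e\subseteq[v],\ |e|=k}c_e(\xi|_e),\qquad \xi\in\{0,\dots,\Delta-1\}^v,$$
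given by integer tables $c_e$. We now store such assignments in the degrees on $I$ with almost no waste, so that $n^r$ is barely larger than $\Delta^v$. Packing variables into padded digits is a common device, see e.g.\ \cite{BDW}. The disjoint recovery sets below are those of a product code, in the spirit of the batch codes of \cite{IKOS}.

\begin{proposition}\label{encoding}
For every $k\geq2$ and $0<\eta\leq1$, and every sufficiently large $r$, there is an integer $v\geq r\geq k$ with the following property. For each $\Delta\geq2$ there are a graph $H\subseteq K_{r,n-r}$ with
$$\Delta^k\ \leq\ n\ =\ O\bigl(\Delta^{(1+\eta)v/r}\bigr),$$
and subgraphs $G_\xi$ indexed by the assignments $\xi$, such that every $k$-ary cost $c$ admits functions $f_1,\dots,f_n$ and an integer $\kappa$ with
$$f(G_\xi)=\kappa+c(\xi)\ \text{ for all }\xi,\qquad \min_{G\subseteq H}f(G)=\kappa+\min_\xi c(\xi).$$
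If the entries of the tables $c_e$ are at most $W\geq1$ in absolute value, then the functions have the shapes stated in Lemma \ref{subsets}, have absolute values $O(Wn^4)$, and are computable in time $n(\log nW)^{O(1)}$.
\end{proposition}

\begin{proof}
Define $\alpha>1$ by $\alpha^3=1+\eta$. Choose distinct primes $\pi_1,\dots,\pi_k$, let $T$ be their product, and let $R:=\{0\leq t<T:\gcd(t,T)=1\}$. Take the primes large enough that $T\leq\alpha|R|$. Choose a positive integer $w$ with $w+\log_2k\leq\alpha w$, and put
$$B:=k2^w,\qquad D:=kB^T.$$
These numbers depend only on $k$ and $\eta$. Given $r$, let $q:=\lfloor(r-1)^{1/D}\rfloor$. For large $r$ we have $q\geq2$ and $r\leq\alpha(q-1)^D$. Put
$$m:=q^D<r,\qquad v:=(q-1)^D|R|\ \geq\ rT/\alpha^2\ \geq\ r.$$
Identify $[m]$ with the grid $[q]^D$, and index the variables by the pairs $(x,t)\in[q-1]^D\times R$.

\medskip\noindent\emph{Words.}
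Let $L:=\lceil(\log_2\Delta)/w\rceil$, and write $\xi_{x,t}^0,\dots,\xi_{x,t}^{L-1}$ for the digits of $\xi_{x,t}$ in base $2^w$. For $x\in[q-1]^D$ put
$$u_x\ :=\ \sum_{t\in R}\sum_{l=0}^{L-1}\xi_{x,t}^l\,B^{lT+t}\ <\ B^{LT}.$$
Call an integer a \emph{word} if it arises in this way. Assignments correspond bijectively to families $(u_x)$ of words. In base $B$, all digits of a word are less than $2^w$, and those at positions divisible by some $\pi_a$ are zero.

Consider a set $e=\{(x_1,t_1),\dots,(x_k,t_k)\}$ of variables. By the Chinese remainder theorem, choose $0\leq s_a<T$ for $a\in[k]$ with
$$s_a\equiv-t_a\pmod{\pi_a},\qquad s_a\equiv0\pmod{\pi_b}\quad(b\neq a).$$
Let $\ell_e:=\sum_aB^{s_a}u_{x_a}$. No carries occur in this sum, since $k(2^w-1)<B$. At position $lT+t_a+s_a$, summand $b\neq a$ contributes the digit of $u_{x_b}$ at position $lT+t_a+s_a-s_b$, or zero if this number is negative. This position is divisible by $\pi_a$, so the contribution is zero. Hence the digit of $\ell_e$ at position $lT+t_a+s_a$ is $\xi^l_{x_a,t_a}$. Thus $\xi|_e$ can be read from $\ell_e$ alone.

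\medskip\noindent\emph{Subset sums.}
A \emph{line} is a set of $q$ grid points that agree in all coordinates but one. The family $(u_x)$ extends uniquely to a vector $p^\xi\in\Z^m$ whose sum on every line is zero. Explicitly, $p^\xi_x=(-1)^h\sum_yu_y$, where $h$ is the number of coordinates of $x$ equal to $q$, and $y$ runs over the points of $[q-1]^D$ that agree with $x$ in its other coordinates. Uniqueness follows by induction on $h$. The vector $p^\xi$ is admissible for $U:=m^2B^{LT}$.

We claim that for each $e$ there is a nonempty $S_e\subseteq[m]$ with $p^\xi(S_e)=-\ell_e$ for all $\xi$. List each $x_a$ exactly $B^{s_a}$ times. This gives a sequence $y_1,\dots,y_h$ with $h\leq D$. It suffices to find lines $\Gamma_j\ni y_j$ such that the sets $\Gamma_j\setminus\{y_j\}$ are pairwise disjoint. Indeed, $p^\xi$ sums to $-u_{y_j}$ on the $j$th of these sets, so their union can serve as $S_e$.

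Choose the lines one at a time. There are $D$ lines through $y_j$. Two points other than $y_j$ on two different such lines differ in two coordinates, so they are not on a common line. Hence each earlier choice rules out at most one of the $D$ lines, and one always remains. This proves the claim.

\medskip\noindent\emph{The functions.}
Let $\Pi:=2\binom vkW+1$. Let $\varphi(p)$ be the sum of the following terms:
\begin{itemize}
\item for each line $\Gamma$, a penalty $\Pi$ if $p(\Gamma)\neq0$;
\item for each $x\in[q-1]^D$, a penalty $\Pi$ if $p_x$ is not a word;
\item for each $e$, the value of $c_e$ at the tuple read from the digits of $-p(S_e)$ as above, or $0$ if this number is negative or the digits do not describe a tuple in the domain.
\end{itemize}
Each term is a function of one subset sum of $p$, with values $O(W)$. The admissible vectors without penalties are exactly the $p^\xi$, and $\varphi(p^\xi)=c(\xi)$. Every other admissible vector has $\varphi(p)>\binom vkW\geq\max_\xi c(\xi)$. Now apply Lemma \ref{subsets} and put $G_\xi:=G_{p^\xi}$. Neither $H$ nor the $G_\xi$ depend on $c$.

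Finally, $n\geq U\geq\Delta^T\geq\Delta^k$, and $n=O(B^{LT})=O(\Delta^{\alpha T})$. Here $\alpha T\leq\alpha^2|R|\leq\alpha^3v/r$, as required. Each of the $O(U)$ table entries is computed in time $(\log nW)^{O(1)}$.
\end{proof}

\begin{example}
Let $k=2$, $\pi_1=3$, $\pi_2=5$, $t_1=1$ and $t_2=2$. Then $s_1=5$ and $s_2=3$, so $\ell_e=B^5u_{x_1}+B^3u_{x_2}$. The first variable appears in $\ell_e$ at the positions $15l+6$, where the second summand supplies the zero digit $15l+3$ of $u_{x_2}$. The second variable appears at the positions $15l+5$, where the first summand supplies the zero digit $15l$ of $u_{x_1}$.
\end{example}

\section{Linear programs}\label{s:lp}

We use two published results. The first is due to Yannakakis \cite{Yan}, see also \cite{FMPTW}. If a polytope has an extended formulation with $\rho$ inequalities, then the matrix of slacks of any valid inequalities at any of its points is a sum of at most $\rho+1$ nonnegative matrices of rank one. The second is the sunflower lemma of Erd\H{o}s and Rado \cite{ER}. Among more than $v!\lambda^v$ distinct $v$-element sets there are $\lambda$ that form a \emph{sunflower}, meaning that all their pairwise intersections equal one set, the core.

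The matrix below is a large-domain version of the unique disjointness matrix used in \cite{FMPTW}. The use of sunflowers in such arguments goes back to Razborov \cite{Raz}, see also \cite{LMMPZ}.

\again{lp}{For every $\varepsilon>0$, every sufficiently large fixed $r$, and all sufficiently large $n$, there is a graph $H\subseteq K_{r,n-r}$ such that every extended formulation of $\mathcal P(H)$ has at least $n^{(1-\varepsilon)r}$ inequalities.}

\begin{proof}
Assume $\varepsilon<1$, and apply Proposition \ref{encoding} with $k=2$ and $\eta=\varepsilon$. Given large $n$, choose $\Delta=\Theta(n^{r/((1+\varepsilon)v)})$ so that the resulting graph has at most $n$ vertices. Add isolated vertices to $J$ to reach exactly $n$. Suppose that $\mathcal P(H)$ has an extended formulation with $\rho$ inequalities.

Identify an assignment $\xi$ with the $v$-element set $\{(a,\xi_a):a\in[v]\}$. For $Z\subseteq[v]\times\{0,\dots,\Delta-1\}$, let $y_a$ be the indicator of $(a,\xi_a)\notin Z$, and put
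$$c_Z(\xi)\ :=\ (|\xi\setminus Z|-1)^2\ =\ 1-\sum_ay_a+2\sum_{a<b}y_ay_b.$$
This is a nonnegative $2$-ary cost. By Proposition \ref{encoding}, it yields an inequality $\langle f,\cdot\rangle\geq\kappa$ that is valid for $\mathcal P(H)$ and has slack $c_Z(\xi)$ at $\chi(G_\xi)$. So the pairs $(Z,\xi)$ with $c_Z(\xi)>0$ are covered by at most $\rho+1$ rectangles $\mathcal Z\times X$, none of which contains a pair with $|\xi\setminus Z|=1$.

Choose $Z$ uniformly at random, and give each rectangle the weight
$$\sum_{\xi\in X}\Pr[\,Z\in\mathcal Z\text{ and }\xi\subseteq Z\,].$$
All pairs with $\xi\subseteq Z$ are covered, so the weights add up to at least $(\Delta/2)^v$.

We bound the weight of one rectangle. Let $\lambda:=\lceil2^vv\ln\Delta\rceil+1$. Remove sunflowers with $\lambda$ members from $X$ until at most $v!\lambda^v$ sets remain. Let $\xi$ belong to a removed sunflower with core $C$, and condition on $\xi\subseteq Z$. For the other $\lambda-1$ members $\xi'$, the sets $\xi'\setminus C$ are nonempty, pairwise disjoint, and disjoint from $\xi$. Hence the events $|\xi'\setminus Z|=1$ are independent, and each has probability at least $2^{-v}$. If $Z\in\mathcal Z$, none of them occurs. So $\xi$ contributes at most $(1-2^{-v})^{\lambda-1}\leq\Delta^{-v}$ to the weight.

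There are at most $\Delta^v$ removed sets, so the rectangle has weight at most $v!\lambda^v+1$. Therefore
$$\rho+1\ \geq\ \frac{(\Delta/2)^v}{v!\lambda^v+1}\ =\ \Omega\Bigl(\frac{n^{r/(1+\varepsilon)}}{(\log n)^v}\Bigr).$$
Since $1/(1+\varepsilon)>1-\varepsilon$, the theorem follows.
\end{proof}

\section{General algorithms}\label{s:alg}

The same encoding turns a faster algorithm for degree sequences into faster algorithms for constraint problems of every arity.

\again{algorithms}{Let $0<\delta'<\delta<1$. Suppose that for infinitely many $r$ the optimal value of special instances with $H\subseteq K_{r,n-r}$ can be computed in time $O(n^{(1-\delta)r})$. Then for every $k\geq2$, Max-$k$-SAT with $N$ variables and distinct clauses is solvable in time $O(2^{(1-\delta')N})$, and for infinitely many $v$, a $v$-clique in a $k$-uniform hypergraph on $\Delta$ vertices can be detected in time $O(\Delta^{(1-\delta')v})$.}

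\begin{proof}
Fix $k$, and choose $0<\eta\leq1$ with $(1-\delta)(1+\eta)\leq1-\delta'$. Take any $r$ for which the assumed algorithm exists, Proposition \ref{encoding} applies, and $(1-\delta)r\geq2$. Let $v\geq r$ be given by the proposition. There are infinitely many such $r$, and hence infinitely many such $v$.

Consider a $k$-ary cost on $v$ variables whose table entries are $(\log\Delta)^{O(1)}$ in absolute value. For large $\Delta$ the proposition turns it into a special instance, since $n\geq\Delta$. So its minimum can be computed in time
$$O\bigl(n^{(1-\delta)r}\bigr)\ =\ O\bigl(\Delta^{(1-\delta')v}\bigr).$$

For Max-$k$-SAT, split the Boolean variables into $v$ groups of size at most $\lceil N/v\rceil$, and let $\Delta:=2^{\lceil N/v\rceil}$. Each group becomes one variable, with unused bits ignored. Assign each clause to a set $e$ of $k$ groups that contains its variables, and let $c_e$ count the violated clauses assigned to $e$. The entries are $O(N^k)$, and the tables are built in time $\Delta^kN^{O(1)}=O(n^2)$. The minimum of $c$ is the least number of violated clauses, and $\Delta^v=O(2^N)$.

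For cliques, let the domain be the vertex set of the hypergraph. Let $c_e$ be $0$ if its $k$ arguments are distinct and form an edge, and $1$ otherwise. The minimum is $0$ exactly when there is a $v$-clique.
\end{proof}

\section{Bounded functions}\label{s:bd}

With bounded values on $J$, the vertices of $J$ fall into boundedly many classes, and their joint effect is described by boundedly many linear conditions. We can then split the unknowns into two halves and search for a dominated point, as Impagliazzo, Lovett, Paturi and Schneider \cite{ILPS} do for integer programs.

We use three classical results. By Presburger's quantifier elimination \cite{Pre}, the nonnegative integer combinations of finitely many integer vectors form a finite union of sets, each defined by finitely many linear inequalities and congruences. Given $N$ weighted points in fixed dimension, a range tree \cite{Ben} can be built with $N(\log N)^{O(1)}$ operations, and then finds a lightest point coordinatewise below a query point with $(\log N)^{O(1)}$ operations. Integer programs with a fixed number of variables are solvable in polynomial time \cite{Len}.

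\again{bounded}{For fixed $r$ and $W$, instances with $H\subseteq K_{r,n-r}$ and $|f_j(t)|\leq W$ for all $j\in J$ and all $t$ can be solved with $n^{\lceil(r+1)/2\rceil}(\log n)^{O(1)}$ arithmetic operations and comparisons.}

\begin{proof}
The \emph{class} of $j\in J$ is the pair $(N_H(j),f_j)$. The set $\mathcal T$ of possible classes is finite and depends only on $r$ and $W$. For each class $\tau=(S,g)$ and each $S'\subseteq S$, form the vector
$$\bigl(e_\tau,\ {\bf 1}_{S'},\ g(|S'|)\bigr)\ \in\ \Z^{\mathcal T}\times\Z^r\times\Z,$$
where $e_\tau$ is a unit vector and ${\bf 1}_{S'}$ is the incidence vector of $S'$. Let $\mathcal M$ be the set of nonnegative integer combinations of these vectors. Let $\nu\in\Z^{\mathcal T}$ count the vertices of $J$ in each class. Then $(\nu,x,y)\in\mathcal M$ exactly when some subgraph has degrees $x$ on $I$ and total cost $y$ on $J$. So we must minimize $\sum_{i\in I}f_i(x_i)+y$ subject to $(\nu,x,y)\in\mathcal M$. Each coordinate of $z:=(x,y)$ ranges over $O(n)$ values.

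Fix a description of $\mathcal M$ by inequalities and congruences. It does not depend on the input. Substitute $\nu$. Enumerate the members of the union, and the residues of $z$ modulo a common multiple of the moduli, keeping the choices that satisfy the congruences. This leaves $O(1)$ problems. Each asks to minimize a separable function of $z$ subject to $Az\leq b$, where $A$ is a fixed matrix and each coordinate lies in a list of $O(n)$ values.

Split $z=(z',z'')$ into two blocks of at most $\lceil(r+1)/2\rceil$ coordinates, and write $Az=A'z'+A''z''$. Store all points $A''z''$ in a range tree, each weighted by the cost of $z''$. For every $z'$, find a lightest stored point below $b-A'z'$ and add the cost of $z'$. The best result over all problems is an optimal $(x,y)$, found within the stated bound.

Finally, an integer program with a fixed number of variables expresses $(\nu,x,y)$ as a combination of the generators. Its solution says how many vertices of each class receive each neighborhood $S'$, and so gives an optimal subgraph.
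\end{proof}

\end{document}
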